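# A Tardos-Type Theorem for Sums of Convex Functions of Integer Linear Forms, with a Newton-Type Algorithm for Moving-Target Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the search for a moving target, the objective has one term for each of exponentially many paths. More generally, we minimize a sum of arbitrarily many finite convex functions of linear forms, given only by oracles, subject to $m$ linear inequalities. The forms and the constraint matrix have integer entries of modulus at most $U$. If the minimum is attained, we find an exact minimizer with at most $(m+1)^2$ equality-constrained minimizations, or $m+1$ if it is unique. The number of additional exact line searches, subgradient evaluations and real arithmetic operations is polynomial in the dimensions and $\log U$. It depends neither on the convex functions nor on the right-hand side. For a Markov target with exponential detection, integer detection rates and a bounded feasible set, we obtain a Newton-type algorithm that needs no oracle. It finds a plan within distance $\varepsilon$ of an optimal one in a polynomial times $\log\log(1/\varepsilon)$ real operations, including $\exp$ and $\ln$, whatever the probabilities and budgets.

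## 1. Introduction

Our subject is the convex program

$$\min_{x\in X} f(x),\qquad X=\{x\in\mathbb R^n: Ax\le c\},\tag{1}$$

where $A\in\mathbb Z^{m\times n}$ and $c\in\mathbb R^m$. The motivating objective is

$$f(x)=\sum_{\omega}a_\omega\exp(-b_\omega^Tx).\tag{2}$$

Here a target follows the path $\omega$ with probability $a_\omega$. The vector $x$ lists the effort spent on each search action, $b_\omega$ lists the detection rates of the actions against $\omega$, and $f(x)$ is the probability of failure.

With one searcher and a stationary target, this is Koopman's problem [1]. Responding to a remark of Patriksson [2], Zhang [3] proved global and superlinear convergence of a smoothing Newton method for it, without bounding the work. For a stationary target and several searchers, finite methods are known [4, 5]. For a moving target, Brown's method [6] converges in the limit. General cutting-plane methods make the objective error small. This says little about the plan itself, since the terms of (2) can differ by arbitrarily many orders of magnitude.

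Bounds that ignore the numerical data of the objective begin with Tardos [7], who solved linear programs in a number of operations polynomial in the size of $A$. Granot and Skorin-Kapov [8] treated quadratic objectives, with a bound that depends on the quadratic coefficients. Hochbaum and Shanthikumar [9] approximated minimizers of separable convex functions. Végh [10] solved separable convex network flow problems exactly, given two problem-specific oracles. Recently Cui, Li and Miao [11] extended Tardos's theorem to separable quadratic objectives and arbitrary integer matrices. The methods of [9–11] work with an explicit list of terms, which for (2) is exponentially long.

We remove the need for separability, for quadratic terms and for a list of terms. Let $U$ bound the entries of $A$. We consider the class of *$U$-convex* functions (Definition 1). It contains every sum $\sum_\omega h_\omega(b_\omega^Tx)$ in which the $h_\omega:\mathbb R\to\mathbb R$ are convex and the $b_\omega$ are integer vectors with entries bounded by $U$. It also contains all $C^2$ convex functions whose Hessians have condition number at most $U/\sqrt n$. For such $f$, when the minimum is attained, we prove the following in the real-number model.

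* **Exact solution (Theorem 13).** Problem (1) reduces to at most $(m+1)^2$ minimizations over affine subspaces, or $m+1$ if the solution is unique. The remaining work, including exact line searches, is polynomial in $m$, $n$ and $\log U$.
* **Approximation in distance (Theorem 10).** Subgradients alone reduce the distance to the solution set from $R$ to $\varepsilon$, with work polynomial in $m$, $n$, $\log U$ and $\log(R/\varepsilon)$.
* **Search (Theorem 17).** Suppose that the target is Markov, the rates are integers and $X$ is bounded. After a polynomial initial phase, $k$ Newton steps of polynomial cost give distance at most $2^{-2^k}$. Neither uniqueness nor strict complementarity is needed.

Some nonlinear oracle is unavoidable for exact solution, since arithmetic alone does not suffice even for one resource constraint [12].

The key observation is Lemma 9. A subgradient may be almost orthogonal to the direction of the solution, but its Frank–Tardos rounding [13] gives a cut whose depth is proportional to the distance from the solution set. The second ingredient, Lemma 12, finds the order of magnitude of that distance by polynomially many line searches. Both are used with the ellipsoid method of [14]. Our outer loop minimizes the largest slack, optimizes with the slacks fixed, and then discards a constraint. This loop is that of [11], which builds on [7, 10]. Conformal decompositions are standard in proximity theory [9], and inequalities like (3) below underlie test sets in nonlinear integer programming [15, 16].

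Section 2 describes the algorithms and Section 3 analyzes them. Section 4 treats the search problem, and Section 5 concludes.

*Notation.* The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ refer to the maximum norm. We assume $m\ge1$, fix an integer $U\ge1$, and put

$$\mathcal B=\{b\in\mathbb Z^n:\|b\|\le U\},\qquad \Delta=(nU)^n .$$

Every row $A_i$ of $A$ lies in $\mathcal B$. The solution set $S$ of (1) is assumed nonempty. For a set $I$ of rows, $X_I=\{x:A_Ix\le c_I\}$, and $S_I$ is the set of minimizers of $f$ on $X_I$. We write $\sigma_I(x)=\max_{i\in I}(c_i-A_ix)$, with $\sigma_\emptyset=0$. An *operation* is an arithmetic operation or a comparison on real numbers.

## 2. Algorithm Description

**Definition 1.** Vectors $w,w'$ are *compatible* if $(b^Tw)(b^Tw')\ge0$ for all $b\in\mathcal B$. A convex function $f:\mathbb R^n\to\mathbb R$ is *$U$-convex* if, for all $x$ and all compatible $w,w'$,

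$$f(x+w)+f(x+w')\le f(x)+f(x+w+w').\tag{3}$$

**Lemma 2.** *The following functions, and all their nonnegative combinations, are $U$-convex:*

1. *affine functions with real coefficients;*
2. *$h(b^Tx)$, where $h:\mathbb R\to\mathbb R$ is convex and $b\in\mathcal B$;*
3. *$C^2$ functions whose Hessian is everywhere positive definite with condition number at most $U/\sqrt n$.*

*Proof.* Inequality (3) is linear in $f$, and it is an equality for affine $f$. In case 2 it says that a convex function of one variable has increasing increments.

In case 3 it suffices, by double integration, to show $w^T\nabla^2f\,w'\ge0$ for compatible $w,w'$ of Euclidean length one. Let $\delta=\|w-w'\|_2$. If $\delta>\sqrt n/U$, rounding $U(w-w')/\delta$ to a nearest integer vector gives $b\in\mathcal B$ with $b^Tw\ge(U\delta-\sqrt n)/2>0$ and, likewise, $b^Tw'<0$. Hence $\delta\le\sqrt n/U$, and $w^T\nabla^2f\,w'\ge\lambda_{\min}-\delta\lambda_{\max}\ge0$. □

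From now on $f$ is $U$-convex.

**Definition 3.** A vector $d$ *conforms* to $z$ if $b^Td>0$ implies $b^Tz>0$ for all $b\in\mathcal B$. It is *elementary* if it is a nonzero integer vector with $\|d\|\le\Delta$.

**Lemma 4.** *For any $x,y$ there is a decomposition $y-x=\sum_{j=1}^k\lambda_jd^j$, where $k\le n$, $\lambda_j>0$, and the $d^j$ are elementary and conform to $y-x$. Moreover:*

1. *If $b\in\mathcal B$ and $b^Td^j\ne0$, then $b^T(y-x)$ has the same sign and has modulus at least $\lambda_j$.*
2. *Let $w=\sum_j\lambda_j'd^j$ with $0\le\lambda_j'\le\lambda_j$. Then*
$$f(x+w)+f(y-w)\le f(x)+f(y).\tag{4}$$
*If $x,y\in X_I$, then also $x+w,\ y-w\in X_I$.*
3. *If $d$ conforms to $y-x$, $g\in\partial f(x)$ and $g'\in\partial f(y)$, then $g^Td\le g'^Td$.*

*Proof.* The vectors conforming to $y-x$ form a polyhedral cone with normals in $\mathcal B$. It contains $y-x$, and it lies in an orthant because $\mathcal B$ contains the signed unit vectors. By Cramer's rule its extreme rays have elementary generators. Carathéodory's theorem gives the decomposition.

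For each $b\in\mathcal B$, the nonzero numbers $b^Td^j$ are integers with the sign of $b^T(y-x)$. This proves part 1. It also shows that $w$ and $y-x-w$ are compatible, and that $A_i(x+w)$ and $A_i(y-w)$ lie between $A_ix$ and $A_iy$. This proves part 2.

For part 3, the vectors $\theta d$ and $y-x-\theta d$ are compatible for small $\theta>0$. Hence

$$\theta g^Td\le f(x+\theta d)-f(x)\le f(y)-f(y-\theta d)\le\theta g'^Td.\qquad\square$$

We use three known tools. First, a linear program with an integer matrix and real right-hand side and objective can be solved in a number of operations polynomial in the encoding length of the matrix [7, 17, 18]. The second tool is due to Frank and Tardos [13]. We recall the proof because our input is real.

**Lemma 5.** *Let $g\in\mathbb R^n$, let $D\ge1$ be an integer, and put $Q=2^{n^2}(4nD)^n$. With $\operatorname{poly}(n,\log D)$ operations one can write $g=\sum_{k=1}^{l}\mu_kp^k$, where $l\le n$, $\mu_k>0$, $p^k\in\mathbb Z^n$ and $\|p^k\|\le Q$. The tails $\tau^k=\sum_{j\ge k}\mu_jp^j$ satisfy*

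$$\mu_k\le\|\tau^k\|\le Q\mu_k,\qquad \|\tau^{k+1}\|\le\frac{\mu_k}{2nD}.\tag{5}$$

*The integer vector $[g]_D=\sum_k(2nDQ)^{l-k}p^k$ has norm at most $(2nDQ)^n$. For every integer vector $d$ with $\|d\|\le D$, the numbers $[g]_D^Td$ and $g^Td$ have the same sign.*

*Proof.* Put $\eta=1/(4nD)$ and $\tau^1=g$. If $\tau^k\ne0$, let $w=\tau^k/\|\tau^k\|$, and approximate $w$ within $\eta/Q$ by a rational vector using bisection. Simultaneous Diophantine approximation [19] of that vector gives an integer $q\in[1,Q]$ and an integer vector $p^k$ with $\|qw-p^k\|\le2\eta$. Set $\mu_k=\|\tau^k\|/q$ and $\tau^{k+1}=\mu_k(qw-p^k)$. Then (5) holds. The new tail vanishes wherever $w_i\in\{0,\pm1\}$, so its support is smaller. Both $g^Td$ and $[g]_D^Td$ have the sign of the first nonzero $(p^k)^Td$, and both vanish if there is none. □

The third tool is the ellipsoid method, in the following form.

**Lemma 6.** *There is a procedure that, given $n$ and $D$, asks rational queries $z^1,z^2,\ldots\in\mathbb Q^n$ and receives an integer vector $u^j$ after each. Suppose that the encoding length of each answer is bounded by a fixed polynomial in $n$, $\log D$ and the length of the query. Then the procedure stops in time $\operatorname{poly}(n,\log D)$. Whatever the answers, every $w\in\mathbb Z^n$ with $\|w\|\le D$ satisfies*

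$$(u^j)^T(w-z^j)\ge0\quad\text{for some }j.\tag{6}$$

*Proof.* By [14, Theorem 6.4.1], one can find a point in a polyhedron of known facet complexity, or assert that it is empty, in oracle-polynomial time from a strong separation oracle. Take a facet complexity bound and a time bound valid for all the polyhedra $\{w\}$ above. Run that algorithm for at most this time, treating each answer as a separating vector and reusing answers to repeated queries. Stop if an answer is zero. If the algorithm outputs a point, ask that point as a last query.

Suppose that $w$ violates (6). Then every answer is valid for $\{w\}$, so the algorithm outputs $w$. Thus $w$ is a query, and (6) holds after all. □

We access $f$ in three ways. The last two are used only when the minimum in question exists.

* **Evaluation:** return $f(x)$ and some $g\in\partial f(x)$.
* **Line search:** given $t,d$, return the least minimizer $s\ge0$ of $f(t+sd)$, and some $g\in\partial f(t+sd)$ with $g^Td\ge0$. For differentiable $f$, this $g$ is simply the gradient.
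* **Equality solve:** return any minimizer of $f$ on a given affine subspace.

For $x\in\mathbb R^n$, evaluate $g\in\partial f(x)$ and define the *rounded cut*

$$u(x)=[g]_\Delta+\bigl(n\Delta\|[g]_\Delta\|+1\bigr)v,\qquad v=\sum_{i:\,A_ix>c_i}A_i^T.\tag{7}$$

Lemma 5 gives an explicit integer $C$, with $\log C$ polynomial in $n$ and $\log(mU)$, such that $\|u(x)\|_1\le C$ always.

**Algorithm 7** (approximation). The input is $t$ and $R\ge\varepsilon>0$ with $\operatorname{dist}(t,S)\le R$.

*Step 0.* Put $h=\varepsilon/(2\Delta C)$. Let $D$ be the least power of two with $D\ge R/h$.

*Step 1.* Run the procedure of Lemma 6. Answer $z^j$ by $u^j=u(x^j)$, where $x^j=t+hz^j$.

*Step 2.* By linear programming, find weights $\gamma_j\ge0$ with sum one that minimize

$$\max_{\|z\|\le D}\ \sum_j\gamma_j(u^j)^T(z^j-z).\tag{8}$$

*Step 3.* Return a point of $X$ nearest to $\sum_j\gamma_jx^j$.

**Algorithm 8** (exact solution).

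*Step 0.* Put $I=\{1,\dots,m\}$ and $K=n^2U\Delta$.

*Step 1.* By linear programming, find $\hat x$ minimizing $\sigma_I$ on $X_I$. Put $\alpha=\sigma_I(\hat x)$.

*Step 2.* By an equality solve, find a minimizer $t$ of $f$ on $\{x:A_Ix=A_I\hat x\}$.

*Step 3.* Run the procedure of Lemma 6 with $D=\Delta$, and answer a query $z$ as follows.

* If $A_iz>0$ for some $i\in I$, answer $A_i^T$.
* Otherwise clear denominators to get an integer vector $d$ that is a positive multiple of $z$. Make a line search from $t$ along $d$, obtaining $s$ and $g$. Answer $[g]_{\max\{\Delta,\|d\|\}}$.

Let $r$ be the maximum of $\alpha$ and all the steps $s$. Let $B$ be the maximum of $1$ and all the norms $\|d\|$.

*Step 4.* If $r=0$, return $t$.

*Step 5.* Apply Algorithm 7 on $X_I$ with center $t$, $R=KBr$ and $\varepsilon=r/(3nUK)$, obtaining $\tilde x$. Remove from $I$ every $i$ with $c_i-A_i\tilde x\ge2nU\varepsilon$. Go to Step 1.

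## 3. Convergence Analysis

**Lemma 9.** *For every $x\in\mathbb R^n$ and every $x^*\in S$,*

$$\operatorname{dist}(x,S)\le\Delta\,u(x)^T(x-x^*).\tag{9}$$

*Proof.* Let $F(y)=f(y)+M\sum_i\max\{0,A_iy-c_i\}$. This function is $U$-convex by Lemma 2. Problem (1) has Lagrange multipliers, so for large $M$ the set of unconstrained minimizers of $F$ is $S$. With $g$ and $v$ from (7), we have $G=g+Mv\in\partial F(x)$. For large $M$, the numbers $G^Td$ and $u(x)^Td$ have the same sign for every elementary $d$.

Decompose $x^*-x=\sum\lambda_jd^j$ by Lemma 4. Since $0\in\partial F(x^*)$, part 3 of that lemma gives $G^Td^j\le0$ for all $j$. Let $w$ be the sum of the terms with $G^Td^j=0$. Then $F(x+w)\ge F(x)$, so (4) gives $x^*-w\in S$. Each remaining term has $u(x)^Td^j\le-1$, by integrality. Therefore

$$\|x^*-w-x\|\le\Delta\sum_{j:\,G^Td^j<0}\lambda_j\le\Delta\,u(x)^T(x-x^*).\qquad\square$$

**Theorem 10.** *Let $f$ be $U$-convex, let the rows of $A$ lie in $\mathcal B$, and suppose that $\operatorname{dist}(t,S)\le R$ and $0<\varepsilon\le R$. Algorithm 7 returns $x\in X$ with $\operatorname{dist}(x,S)\le\varepsilon$. The number of evaluations and operations is polynomial in $m$, $n$, $\log U$ and $\log(R/\varepsilon)$.*

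*Proof.* Let $\|z\|\le D$, and apply (6) to a nearest integer vector. This gives $(u^j)^T(z^j-z)\le C$ for some $j$. By the minimax theorem, the optimal value of (8) is at most $C$.

Some $x^*\in S$ has the form $t+hz^*$ with $\|z^*\|\le D$. Since $S$ is convex, (9) gives

$$\operatorname{dist}\Bigl(\sum_j\gamma_jx^j,S\Bigr)\le\Delta h\sum_j\gamma_j(u^j)^T(z^j-z^*)\le\Delta hC=\varepsilon/2.$$

Step 3 moves the point by at most $\varepsilon/2$, because $S\subseteq X$.

The answers have norm at most $C\le D$, so Lemma 6 bounds the work of Step 1. Steps 2 and 3 are linear programs whose matrices have polynomial encoding length. □

The next two lemmas concern one iteration of Algorithm 8 in which $S_I\neq\emptyset$.

**Lemma 11.** *The minima required in Steps 2 and 3 exist, and $r\le K\sigma_I(x^*)$ for every $x^*\in S_I$.*

*Proof.* Fix $x^*\in S_I$ and write $\sigma=\sigma_I(x^*)$, so that $\alpha\le\sigma$. Let $y$ lie in the affine subspace of Step 2. The slacks of both $y$ and $x^*$ lie in $[0,\sigma]$, so $|A_i(y-x^*)|\le\sigma$ for $i\in I$.

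Decompose $y-x^*$, and let $w$ be the sum of the terms with $A_Id^j=0$. Every other term has $\lambda_j\le\sigma$. Thus

$$\|y-w-x^*\|\le n\Delta\sigma,\qquad f(x^*+w)+f(y-w)\le f(x^*)+f(y).\tag{10}$$

Since $x^*+w\in X_I$, we get $f(y-w)\le f(y)$. The point $y-w$ lies in a fixed compact part of the subspace, so the minimum in Step 2 exists.

Now take $y=t$. Then $f(t-w)\ge f(t)$, and (10) gives $x^*+w\in S_I$. Hence

$$\rho:=\operatorname{dist}(t,S_I)\le n\Delta\sigma.$$

Let $\bar x\in S_I$ be nearest to $t$, and let $d$ be a direction of Step 3. Since $A_Id\le0$, some $\bar g\in\partial f(\bar x)$ has $\bar g^Td\ge0$. Let $s>nU\rho$. If $b\in\mathcal B$ and $b^Td>0$, then

$$b^T(t+sd-\bar x)\ge s-nU\rho>0.$$

So $d$ conforms to $t+sd-\bar x$. By Lemma 4(3), $f(t+sd)$ is nondecreasing for $s>nU\rho$. Its least minimizer therefore exists and is at most $nU\rho\le K\sigma$. □

**Lemma 12.** *In Step 3, $\operatorname{dist}(t,S_I)\le KBr$.*

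*Proof.* Let $x^*\in S_I$ minimize $\|x^*-t\|_1$, and decompose $x^*-t=\sum\lambda_jd^j$. It suffices to show that every $\lambda_j\le nUBr$. Suppose that $\lambda_1>nUBr$. We show that every answer $u$ to a query $z$ satisfies $u^T(d^1-z)<0$, contradicting (6).

If $A_id^1>0$ for some $i\in I$, then $A_i(x^*-t)\ge\lambda_1>\alpha\ge c_i-A_it$, which is impossible. Hence $A_Id^1\le0$. An answer of the first kind therefore has $A_id^1\le0<A_iz$.

Consider an answer of the second kind, obtained from $g\in\partial f(y)$ with $y=t+sd$. We have $\|y-t\|\le Br$. Choose $0<\theta<\lambda_1-nUBr$ and put $x'=x^*-\theta d^1$. This point lies in $X_I$ and is strictly closer to $t$ in the $1$-norm. Hence $f(x')>f(x^*)$, and every $g'\in\partial f(x')$ has $g'^Td^1<0$.

If $b\in\mathcal B$ and $b^Td^1>0$, then

$$b^T(x'-y)\ge\lambda_1-\theta-nUBr>0.$$

So $d^1$ conforms to $x'-y$, and Lemma 4(3) gives $g^Td^1<0$. The line search gave $g^Td\ge0$. Rounding preserves both signs, so $u^Td^1<0\le u^Tz$. □

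**Theorem 13.** *Let $f$ be $U$-convex, let the rows of $A$ lie in $\mathcal B$, and suppose that (1) has a solution.*

1. *After at most $m+1$ equality solves, Algorithm 8 returns a point $t$ such that $f(t)$ is the optimal value of (1). If the solution is unique, $t$ is that solution.*
2. *In every case, an exact solution can be found with at most $(m+1)^2$ equality solves.*

*In both statements, the number of line searches, evaluations and operations is bounded by a polynomial in $m$, $n$ and $\log U$ that does not depend on $f$ or $c$.*

*Proof.* We show inductively that $f$ attains its minimum on $X_I$, with the same value as on $X$.

Suppose that $r>0$. By Lemma 12 and Theorem 10, $\|\tilde x-x^*\|\le\varepsilon$ for some $x^*\in S_I$. The slacks of $\tilde x$ and $x^*$ differ by at most $nU\varepsilon$. Lemma 11 gives $\sigma_I(x^*)\ge r/K=3nU\varepsilon$. So Step 5 removes at least one row, and every removed row is slack at $x^*$. Thus $x^*$ remains a local, and hence global, minimizer after the removal. If it was the only minimizer, convexity shows that it remains the only one.

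If $r=0$, then $t\in S_I$ by Lemma 12. By Lemma 11 this happens at the latest when $I=\emptyset$. There are therefore at most $m+1$ iterations.

In each iteration, Lemmas 5 and 6 bound the number of queries in Step 3, and also $\log B$, by a polynomial in $n$ and $\log U$. In Step 5 the ratio $R/\varepsilon=3nUK^2B$ has polynomial logarithm. This proves part 1.

For part 2, we first check that $f$ attains its minimum on each nonempty face of $X$. Let $y$ lie in the face and let $x^*\in S$. Decompose $y-x^*$, and let $w$ be the sum of the terms with $Ad^j\le0$. A row that is tight at $y$ has $A_id^j\ge0$ for all $j$, so $y-w$ lies in the face. By (4), $f(y-w)\le f(y)$. The remaining coefficients $\lambda_j$ are at most the largest slack of $x^*$, so $y-w$ lies in a fixed compact set.

Start with $E=\emptyset$. For $i=1,\dots,m$, consider the face on which the rows $E\cup\{i\}$ are tight. If it is nonempty, compute its optimal value by part 1, writing each equation as two inequalities. Add $i$ to $E$ if this value is the optimal value of (1). The paired inequalities are never slack, so each of these runs has at most $m$ iterations.

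At the end, some $x^*\in S$ satisfies $A_Ex^*=c_E$, and no such solution makes a further row tight. Hence $x^*$ minimizes $f$ on the affine subspace $A_Ex=c_E$. Every other minimizer on this subspace lies in $X$: otherwise its segment to $x^*$ would contain a solution with a further tight row. One more equality solve therefore gives a solution. The total is at most $(m+1)+m^2+1\le(m+1)^2$. □

For a quadratic function, all three oracles are linear algebra. This gives the following.

**Corollary 14.** *Let $f$ be a $U$-convex quadratic with given real coefficients, let the rows of $A$ lie in $\mathcal B$, and suppose that $S\neq\emptyset$. Then (1) can be solved exactly with $\operatorname{poly}(m,n,\log U)$ operations.*

For diagonal Hessians this operation count is due to [11], where the bit lengths are controlled as well. Corollary 14 allows any Hessian $\sum_{b\in\mathcal B}w_bbb^T$ with $w_b\ge0$, and the weights need not be known.

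## 4. Search for a Moving Target

Let the target move among $N$ cells for $T$ periods according to a Markov chain, whose transition matrices may depend on time. A plan $x$ misses a target in cell $i$ during period $k$ with probability $\exp(-b_{ki}^Tx)$, independently over periods. We assume $b_{ki}\in\mathbb Z^n$. For rational rates this is a choice of the unit of effort.

The objective is (2), with $b_\omega=\sum_kb_{k\omega_k}$. We keep only the paths with $a_\omega>0$. We choose $U$ to bound the entries of $A$ and all the numbers $T\|b_{ki}\|$. Then $f$ is $U$-convex. The set $X$ is assumed nonempty and bounded. It may describe any number of searchers and budgets.

In this section, $\exp$ and $\ln$ also count as operations, and "polynomial" means polynomial in $m$, $n$, $N$, $T$ and $\log U$. With initial distribution $\pi$ and transition matrices $P_k$, we have $f=\sum_iF_T(i)$, where

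$$F_1(i)=\pi_ie^{-b_{1i}^Tx},\qquad F_{k+1}(j)=e^{-b_{k+1,j}^Tx}\sum_iF_k(i)P_k(i,j).\tag{11}$$

Differentiating (11) gives $\nabla f$ and $\nabla^2f$ with polynomially many operations.

Theorem 10 alone would leave a dependence on the diameter of $X$. We remove it by first solving an instance with rounded data.

**Lemma 15.** *Let $\beta_0=\ln(N^TnU\Delta)$. A point within distance $n\Delta\beta_0$ of $S$ can be found with polynomially many operations.*

*Proof.* Let $\theta$ list the entries of $c$ and the logarithms of the positive numbers $\pi_i$ and $P_k(i,j)$. Write $\zeta=(x,\theta)\in\mathbb R^{n'}$. Then

$$\ell_\omega(\zeta)=\ln a_\omega-b_\omega^Tx,\qquad s_i(\zeta)=c_i-A_ix$$

are linear forms in $\zeta$ with integer coefficients bounded by $U$. For any parameter $\theta'$, let $\Pi(\theta')$ be the problem of minimizing $\sum_\omega\exp\ell_\omega(x,\theta')$ subject to all $s_i(x,\theta')\ge0$. Recursion (11) applies to it as well.

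Call $\zeta$ *$\beta$-balanced* if all $s_i(\zeta)\ge0$ and the following holds. Whenever an elementary $d$ has $A_id\le0$ for all $i$ with $s_i(\zeta)\le\beta$, and $b_\omega^Td>0$, there is $\omega'$ with

$$b_{\omega'}^Td<0\quad\text{and}\quad\ell_\omega(\zeta)-\ell_{\omega'}(\zeta)\le\beta.$$

*(a) If $x$ is feasible for $\Pi(\theta')$ and within distance $1$ of a solution $x^*$, then $(x,\theta')$ is $\beta_1$-balanced, where $\beta_1=\beta_0+2nU$.*

A vector $d$ as in the definition is a feasible direction at $x^*$. Hence $\sum_\omega(b_\omega^Td)e^{\ell_\omega}\le0$ there. There are at most $N^T$ terms, and $|b_\omega^Td|\le nU\Delta$. So the required $\omega'$ exists with $\ell_\omega-\ell_{\omega'}\le\beta_0$ at $x^*$. Passing to $x$ changes this difference by at most $2nU$.

*(b) If $\zeta=(x,\theta)$ is $0$-balanced, then $\operatorname{dist}(x,S)\le n\Delta\beta_0$.*

Take $x^*\in S$, decompose $x^*-x$, and consider a term $\lambda d$. The direction $d$ is feasible at $x$. If no $b_\omega^Td$ is negative, then none is positive, and $f$ is constant along $d$. Subtracting all such terms from $x^*$ leaves a solution.

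For any other term, let $\Lambda$ be the largest $\ell_\omega(\zeta)$ with $b_\omega^Td<0$. At $x^*$ this form is at least $\Lambda+\lambda$, while every form with $b_\omega^Td>0$ is at most $\Lambda-\lambda$. Since $-d$ is feasible at $x^*$, optimality gives $e^{\Lambda+\lambda}\le N^TnU\Delta\,e^{\Lambda-\lambda}$. Hence $\lambda\le\beta_0$, which proves (b).

*(c) A $\beta_1$-balanced point $\zeta^0$ is close to a computable cone of $0$-balanced points.*

Apply Lemma 5 to $\zeta^0$, in dimension $n'$ and with $D=2U$. Keep the terms $k=1,\dots,l'$ that precede the first one with $\mu_k\le2\beta_1$, or all terms if there is none. The discarded tail $\tau$ has $\|\tau\|\le2Q\beta_1$. Define

$$\mathcal C=\Bigl\{\sum_{k\le l'}\nu_kp^k:\ \ n'D\,\Bigl\|\sum_{k<j\le l'}\nu_jp^j\Bigr\|\le\nu_k\ \text{ for all }k\le l'\Bigr\}.$$

The tails decrease in norm, so (5) gives $\zeta^0-\tau\in\mathcal C$.

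Let $\varphi$ be an integer form with coefficients bounded by $2U$ and with $\varphi(\zeta^0)\le\beta_1$. The first nonzero $\varphi(p^k)$ with $k\le l'$ cannot be positive, since that would give $\varphi(\zeta^0)\ge\mu_k/2>\beta_1$. Hence $\varphi\le0$ on $\mathcal C$. Applying this implication to the forms $-s_i$, $s_i$ and $\ell_\omega-\ell_{\omega'}$ shows that every point of $\mathcal C$ is $0$-balanced.

*(d) The computation.*

The cone $\mathcal C$ has an integer description whose length is polynomially bounded, independently of $\zeta^0$. By the standard size bounds for polyhedra [14, Section 6.2], its projection to the parameter space is defined by homogeneous integer inequalities with coefficients bounded by some $D'$. Here $D'$ is known in advance and $\log D'$ is polynomial. Enlarge $D'$ so that the cone of parameters $\theta'$ with $\Pi(\theta')$ feasible also has such a description.

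Put $\bar\theta=[\theta]_{D'}$, and let $M$ be the least power of two exceeding $2n'D'Q\beta_1$. By sign preservation, $\Pi(M\bar\theta)$ is feasible. Its feasible set is a polytope with integer data of polynomial length, so it lies in a known ball whose radius has polynomial logarithm. Theorem 10 gives a feasible $x^0$ within distance $1$ of a solution. By (a), we can construct $\mathcal C$ from $\zeta^0=(x^0,M\bar\theta)$.

Let $\psi\le0$ be one of the inequalities of the projection. Then $\psi(M\bar\theta)\le n'D'\|\tau\|<M$. So the integer $\psi(\bar\theta)$ is nonpositive, and therefore $\psi(\theta)\le0$. Thus $(x,\theta)\in\mathcal C$ for some $x$. Linear programming finds such an $x$, and (b) applies. □

A *Newton step* from $x\in X$ returns any minimizer $x^+$ on $X$ of

$$q(y)=\nabla f(x)^T(y-x)+\tfrac12(y-x)^T\nabla^2f(x)(y-x).$$

By Lemma 2, $q$ is $U$-convex. Corollary 14 therefore computes the step exactly with polynomially many operations.

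**Lemma 16.** *Let $L=n^3U^2\Delta$. If $\delta=\operatorname{dist}(x,S)\le1/(nU)$, then $\operatorname{dist}(x^+,S)\le L\delta^2$.*

*Proof.* Let $x^*\in S$ be nearest to $x$. Put $w_\omega=a_\omega\exp(-b_\omega^Tx)$ and $\xi_\omega=b_\omega^T(x^*-x)$. Since $|\xi_\omega|\le nU\delta\le1$, we have $|e^{-\xi_\omega}-1+\xi_\omega|\le(nU\delta)^2$.

Decompose $x^+-x^*$ and consider a term $\lambda d$. The direction $d$ is feasible at $x^*$, and $-d$ is feasible at $x^+$. Using Lemma 4(1),

$$\begin{aligned}0&\ge\bigl(\nabla q(x^+)-\nabla f(x^*)\bigr)^Td\\&=\sum_\omega w_\omega(b_\omega^Td)\bigl[b_\omega^T(x^+-x^*)+e^{-\xi_\omega}-1+\xi_\omega\bigr]\\&\ge\bigl(\lambda-(nU\delta)^2\bigr)\sum_\omega w_\omega|b_\omega^Td|.\end{aligned}$$

So either $\lambda\le(nU\delta)^2$, or $f$ is constant along $d$. Adding the terms of the second kind to $x^*$ gives a solution within distance $n\Delta(nU\delta)^2$ of $x^+$. □

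**Theorem 17.** *Consider the Markov search problem above, with integer rates, an integer matrix $A$, and $X$ nonempty and bounded. With polynomially many operations one can find $x^0\in X$ such that the Newton iterates satisfy*

$$\operatorname{dist}(x^k,S)\le2^{-2^k}\qquad(k\ge0).$$

*Hence, for $0<\varepsilon\le1/4$, a feasible plan within distance $\varepsilon$ of an optimal plan is found with*

$$\operatorname{poly}(m,n,N,T,\log U)\cdot\log_2\log_2(1/\varepsilon)$$

*operations, counting $\exp$ and $\ln$. The bound does not depend on the initial distribution, the transition probabilities or $c$.*

*Proof.* Start Algorithm 7 at the point of Lemma 15, with radius $1+n\Delta\beta_0$ and accuracy $1/(2L)$. By Theorem 10, this takes polynomially many operations. Its output $x^0$ satisfies $L\operatorname{dist}(x^0,S)\le1/2$. Lemma 16 then gives $L\operatorname{dist}(x^k,S)\le2^{-2^k}$ by induction. Each step has polynomial cost by (11) and Corollary 14. □

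## 5. Conclusions

For $U$-convex objectives and integer constraint matrices, inequality constraints cost only polynomially more than equality constraints and line searches. This holds however many terms the objective has and however badly they are scaled. For search with a Markov target and integer rates, it yields a Newton-type algorithm whose global work and quadratic convergence are both uniform in the probabilities and budgets.

The results are theoretical. They rely on the ellipsoid method and lattice reduction, they count real operations rather than bit operations, and we report no experiments. The dependence on $\log U$ also remains. A recent preprint [20], which we do not use, announces a strongly polynomial algorithm for general linear programming. We do not know whether $\log U$ can be removed from Theorem 13.
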